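\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\per}{\operatorname{per}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\gp}{\gamma_{\rm per}}
\newcommand{\gc}{\gamma_{\rm code}}
\newcommand{\eps}{\varepsilon}

\title{Computing Permanents Below the Trellis Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Suppose that the distinct rows of an $n\times n$ matrix occur $m_1,\ldots,m_t$ times. Its permanent is then, up to a known factor, the flow on a trellis with $V=\prod_i(m_i+1)$ vertices (Kiah, Vardy, and Yao, 2021). The bound $V=2^n$ for distinct rows was recently broken, but the new bounds exceed $V$ already when every row occurs twice. We study how far below $V$ one can go.
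\begin{description}
\item[Repeated rows:] Over a field of characteristic zero, the permanent can be computed with $V^{1-c_0\alpha^4}n^{O(1)}$ operations, where $\alpha=(\log_2V)/n$ and $c_0>0$ is a small absolute constant. The saving is exponential whenever $V$ is exponential in $n$.
\item[Boson sampling:] For $n$ photons in a Haar-random interferometer with $\theta n$ modes, where $\theta\ge1$ is fixed, we lower the expected cost of the exact sampler of Clifford and Clifford by an exponential factor, using exponential space. For $\theta=1$, the base falls slightly below $27/16$.
\item[Permanents and codes:] Let $\gp$ be the infimum of all $c$ such that integer permanents can be computed in randomized time $V^c$. Let $\gc$ be the infimum of all $c$ such that weight distributions of $k$-dimensional linear codes over all prime fields $\F_p$ can be computed in randomized time $p^{ck}$. Factors polynomial in the input length and in $p$ are ignored. We prove that $\gp=\gc$. Thus a fixed power of $V$ can be saved for all permanents if and only if a fixed power can be saved over listing the words of a code. We do not determine the common exponent.
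\end{description}
\end{abstract}

\section{Introduction}

The \emph{permanent} of an $n\times n$ matrix $A$ is
\[
\per(A)\triangleq\sum_{\sigma\in\mathbb S_n}\prod_{i=1}^n A_{i\sigma_i}.
\]
Computing it is $\#{\tt P}$-hard \cite{Valiant}, and the classical formula of Ryser \cite{Ryser} has $2^n$ terms. In boson sampling \cite{AA,CC} and in order statistics \cite{VV}, the matrices of interest have repeated rows. We say that $A$ has \emph{type} $m=(m_1,\ldots,m_t)$ if it consists of $m_i\ge1$ copies of a row $(a_{i1},\ldots,a_{in})$ for each $i\in[t]$. Throughout, logarithms are binary and
\[
V\triangleq\prod_{i=1}^t(m_i+1),\qquad L_j(x)\triangleq\sum_{i=1}^t a_{ij}x_i .
\]
For such matrices, inclusion-exclusion has only $V$ terms \cite{Shch}:
\begin{equation}\label{eq:ie}
\per(A)=\sum_{0\le z\le m}w(z)\prod_{j=1}^nL_j(z),
\qquad w(z)\triangleq\prod_{i=1}^t(-1)^{m_i-z_i}\binom{m_i}{z_i}.
\end{equation}
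Clifford and Clifford \cite{CC} evaluate \eqref{eq:ie} with $O(nV)$ operations. Kiah, Vardy, and Yao \cite{KVY} constructed the minimal trellis for this problem. It has exactly $V$ vertices, and the Viterbi algorithm on it takes $O(tV)$ operations. Two quite different methods thus stop at the same quantity, which we call the \emph{trellis bound}.

When all rows are distinct, the trellis bound is $2^n$, and it is now known not to be optimal. Curticapean \cite{Curt} lowered the base to $2-10^{-40}$, and it was then lowered to $1.9845$ in \cite{Follow}. These bounds depend on $n$ alone. If every row occurs twice, then $V=3^{n/2}<1.74^n$, and the trellis remains far better. To our knowledge, no exponential improvement on $V$ was known in this case.

\subsection{Our contributions: Going below the trellis bound}

Let $\alpha=(\log V)/n$. In Section~\ref{sec:alg} we compute $\per(A)$, over any field of characteristic zero, with
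\begin{equation}\label{eq:main}
V^{1-c_0\alpha^4}\,n^{O(1)}
\end{equation}
operations, where $c_0>0$ is an absolute constant. Hence the minimal trellis can be beaten by an exponential factor whenever it has exponential size. Table~\ref{tab} compares the methods. In Section~\ref{sec:boson} we deduce an exponential improvement on the average-case bound of \cite{CC} for exact boson sampling with a linear number of modes. The constant $c_0$ is very small and the algorithm uses exponential space, so these improvements are asymptotic only.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
\textbf{Method}&\textbf{Arbitrary type}&\textbf{Every row twice}\\ \hline\hline
Inclusion-exclusion \cite{Shch,CC}&$O(nV)$&$O(n3^{n/2})$\\ \hline
Minimal trellis \cite{KVY}&$O(tV)$&$O(n3^{n/2})$\\ \hline
General matrices \cite{Curt,Follow}&$O(1.9845^n)$&$O(3.94^{n/2})$\\ \hline\hline
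Theorem~\ref{thm:alg}&$V^{1-c_0\alpha^4}n^{O(1)}$&$O((3-\eps)^{n/2})$ for some $\eps>0$\\ \hline
\end{tabular}
\caption{Number of operations for the permanent of a matrix with repeated rows}\label{tab}
\end{table}

The algorithm builds on that of Curticapean \cite{Curt}. From it we take the expansion into power sums (the Binet--Minc identity), the observation that long power sums involve few columns, and the use of several cutoffs. The treatment of short power sums goes back to Koivisto \cite{Koivisto}. With repeated rows, finishing a row early saves little in comparison with its multiplicity, and this saving must pay for the long power sums. We therefore leave a wide range of medium lengths between the short and the long ones. The range is chosen so that the medium power sums can be multiplied out before the trellis becomes wide.

\subsection{Our contributions: Permanents and codes have the same exponent}

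The saving in \eqref{eq:main} disappears as $\alpha\to0$, for example when $t$ is fixed. Is there a single $c<1$ such that $V^c$ steps suffice, up to polynomial factors, for all types?

Coding theory has a question of the same form. The weight distribution of an $[N,k]$ linear code over $\F_p$ can be found by listing its $p^k$ words, or on a trellis of width at most $p^{\min(k,N-k)}$ \cite{Wolf}. Can it be found in time $p^{ck}(pN)^{O(1)}$ for some $c<1$? By the MacWilliams identities, it makes no difference whether $k$ or $\min(k,N-k)$ is used here. We know of no such algorithm.

In Section~\ref{sec:codes} we prove that, for integer matrices and randomized algorithms, the two questions have the same answer and the same best exponent:
\begin{equation}\label{eq:equal}
\gp\;=\;\gc\;=\;\lim_{t\to\infty}\frac{\beta_t}{t}.
\end{equation}
Here $\beta_t$ is the exponent of $n$ in the bit complexity of permanents with $t$ distinct rows and $n$-bit entries. No complexity assumption is involved.

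The authors of \cite{KVY} carried one algorithm from codes over to permanents. By \eqref{eq:equal}, every improvement in the exponent for codes carries over as well, and conversely. The proof also shows that there is an absolute constant $C$ with the following property: if $\beta_t<t-1-C$ for a single $t$, then a fixed power of $V$ can be saved for all types.

The closest earlier reduction that we know is due to Bj\"orklund and Kaski \cite{BK}. They use discrete logarithms to reduce the permanent to counting pairs of vectors by their inner product, and we use the same device. Our other standard tools are interpolation of a truncated exponential \cite{Saxena}, sampling from a Fourier expansion \cite{BS}, and modulus-amplifying polynomials \cite{BT}.

\section{Flows and power sums}\label{sec:prelim}

In this section and the next, the field has characteristic zero or greater than $2n$. Operations are field operations, zero tests, and bookkeeping steps.

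Write $[x^m]H$ for the coefficient of $x^m=\prod_ix_i^{m_i}$ in a polynomial $H$, and let $m!=\prod_im_i!$. Then
\begin{equation}\label{eq:coef}
\per(A)=m!\,[x^m]\prod_{j=1}^nL_j(x).
\end{equation}
The sum $\sum_zw(z)z^\lambda$ is a product of finite differences. It vanishes unless $\lambda\ge m$, and equals $m!$ if $\lambda=m$. Therefore, every homogeneous $H$ of degree $|m|=\sum_im_i$ satisfies
\begin{equation}\label{eq:diff}
m!\,[x^m]H=\sum_{0\le z\le m}w(z)H(z).
\end{equation}

The vertices of the trellis of \cite{KVY} are the integer vectors $0\le\lambda\le m$, and the \emph{depth} of $\lambda$ is $|\lambda|$. We identify $\lambda$ with the monomial $x^\lambda$. An assignment of flows to the vertices of one depth is then a homogeneous polynomial modulo $x_1^{m_1+1},\ldots,x_t^{m_t+1}$. One step of the Viterbi algorithm multiplies this polynomial by a linear form, at a cost of $O(t)$ operations per vertex.

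Fix $1\le d\le n$. We discard all terms of degree greater than $d$, and write $H^{(j)}$ for the homogeneous component of $H$ of degree $j$. For variables $y_1,\ldots,y_n$ and a set $I$ of positive integers, let
\[
P_l(y)\triangleq\sum_{j=1}^ny_j^l,\qquad
E_I(y)\triangleq\exp\Bigl(\sum_{l\in I,\ l\le d}\frac{(-1)^{l-1}}{l}P_l(y)\Bigr).
\]
We call $l$ the \emph{length} of the power sum $P_l$. Suppose that $I_0,\ldots,I_s$ partition the positive integers. Then $\prod_j(1+y_j)=\prod_iE_{I_i}(y)$, so the elementary symmetric polynomial $e_d$ satisfies
\begin{equation}\label{eq:newton}
e_d(y)=\sum_{d_0+\cdots+d_s=d}\ \prod_{i=0}^sE_{I_i}^{(d_i)}(y).
\end{equation}
The next two lemmas give two ways to handle a factor in \eqref{eq:newton}.

\begin{lemma}\label{lem:mult}
Let $G=\sum_{l=1}^dG_l$, where $G_l$ is given as a linear combination of $O(n)$ $l$-th powers of linear forms. For homogeneous $H$ and $j\le d$, the product $H\cdot(\exp G)^{(j)}$ can be obtained from $H$ by $n^{O(1)}$ additions and multiplications by scalars or linear forms. No intermediate result has degree above $\deg H+j$.
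\end{lemma}

\begin{proof}
Applying the operator $\sum_ix_i\,\partial/\partial x_i$ to $\exp G$ gives
\begin{equation}\label{eq:rec}
j\,(\exp G)^{(j)}=\sum_{l=1}^j l\,G_l\,(\exp G)^{(j-l)}.
\end{equation}
Multiply by $H$ and use this recurrence. A multiplication by $G_l$ takes $O(nl)$ steps of the allowed kind.
\end{proof}

\begin{lemma}\label{lem:long}
Let $b\ge1$. Let $\Lambda(y)$ be a product, of degree at most $d$, of boundedly many factors $E_I^{(j)}(y)$ with $I\subseteq(b,\infty)$. Then each monomial of $\Lambda$ involves at most $d/b$ variables. Moreover, the polynomial $\Lambda(y'+y'')$ in $2n$ variables has at most
\[
Z\triangleq(3nb/d)^{4d/b}
\]
monomials, and it can be expanded with $Zn^{O(1)}$ operations.
\end{lemma}

\begin{proof}
The polynomial $\Lambda$ is a linear combination of products of at most $d/b$ power sums, which proves the first claim. After the substitution, each monomial involves at most $u=2d/b$ variables. The number of such monomials of degree at most $d$ is at most
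\[
\sum_{s\le u}\binom{2n}{s}\binom ds\le\Bigl(\sum_{s\le u}\binom{2n}s\Bigr)^2\le(6n/u)^{2u}=Z.
\]
We expand the product by \eqref{eq:rec}. The same count applies to every intermediate polynomial, and $P_l(y'+y'')$ has at most $n(l+1)$ monomials.
\end{proof}

\section{Matrices with repeated rows}\label{sec:alg}

The main step concerns bounded multiplicities. It allows more columns than the multiplicities account for.

\begin{proposition}\label{prop:core}
Let $1\le m_i\le M$ for all $i\in[t]$, let $d=|m|\le n$, and let $V=\prod_i(m_i+1)$. Let $K\ge2$ be the least integer with
\begin{equation}\label{eq:K}
K\ge288M\log(3K^3n/d),
\end{equation}
so that $K=O(M\log(2Mn/d))$. Given scalars $h_j$ and linear forms $\ell_j(x)$ for $j\in[n]$, the coefficient $[x^m]\prod_j(h_j+\ell_j(x))$ can be computed with $V\,2^{-d/(72MK^2)}\,n^{O(1)}$ operations.
\end{proposition}

We first derive the general bound from this proposition.

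\begin{theorem}\label{thm:alg}
There is an absolute constant $c_0>0$ with the following property. Let $A$ be an $n\times n$ matrix of type $m$ over a field of characteristic zero or greater than $2n$, and let $\alpha=(\log V)/n$. Then $\per(A)$ can be computed deterministically with $V^{1-c_0\alpha^4}n^{O(1)}$ operations.
\end{theorem}

\begin{proof}
Note that $0<\alpha\le1$. Let $M$ be the least positive integer with $\log(M+1)/M\le\alpha/2$, so that $M=O(\alpha^{-1}\log(2/\alpha))$. Call row $i$ \emph{light} if $m_i\le M$, and \emph{heavy} otherwise. Since $\log(u+1)/u$ is decreasing, the heavy rows contribute at most $\alpha n/2$ to $\log V$. Hence
\[
d\triangleq\sum_{i\text{ light}}m_i\ \ge\sum_{i\text{ light}}\log(m_i+1)\ \ge\ \frac{\log V}{2}=\frac{\alpha n}2 .
\]

In \eqref{eq:coef}, first extract the coefficient of the light part of $x^m$. The result is homogeneous in the heavy variables, of degree $n-d$. By \eqref{eq:diff}, it suffices to evaluate it at $\prod_{i\text{ heavy}}(m_i+1)$ points. Each evaluation is an instance of Proposition~\ref{prop:core} on the light rows, with $K=O(\alpha^{-1}\log^2(2/\alpha))$. The total cost is at most $V^{1-\delta}n^{O(1)}$, where
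\[
\delta=\frac1{144MK^2}=\Omega\Bigl(\frac{\alpha^3}{\log^5(2/\alpha)}\Bigr)=\Omega(\alpha^4).\qedhere
\]
\end{proof}

To prove the proposition, we write the coefficient as a sum of flows. In each flow, some of the rows are finished while the trellis is still narrow. The wide part of the trellis is then crossed without them.

\begin{proof}[Proof of Proposition~\ref{prop:core}]
Replace every $h_j$ by $h_j+\tau$. The desired coefficient becomes a polynomial in $\tau$ of degree at most $n$. We can interpolate it from $n+1$ values $\tau\in\{0,\ldots,2n\}$ at which no $h_j+\tau$ vanishes. After scaling, we may thus assume that all $h_j=1$. The task is then to compute $[x^m]e_d(\ell)$, where $\ell=(\ell_1,\ldots,\ell_n)$.

\medskip\noindent\emph{Choosing the cutoffs.}
Apply \eqref{eq:newton} with
\[
I_0=\{1\},\quad I_1=(1,K],\quad I_2=(K,K^2],\quad I_3=(K^2,K^3],\quad I_4=(K^3,\infty).
\]
There are $O(d^4)$ terms, and we treat each separately. Fix $d_0,\ldots,d_4$, and choose $s\in\{1,2,3\}$ with $d_s\le d/3$. Put $a=K^{s-1}$ and $b=K^s$. We call the $i$-th factor \emph{short} if $i<s$, \emph{medium} if $i=s$, and \emph{long} if $i>s$. Short factors involve only lengths at most $a$, and long factors only lengths above $b$.

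Let $R\subseteq[t]$ be any set of $r=\lfloor d/(36aM)\rfloor$ rows. Such a set exists because $t\ge d/M$. Then
\begin{equation}\label{eq:mu}
\mu\triangleq\sum_{i\in R}m_i\le\frac d{36a}.
\end{equation}
The \emph{$R$-degree} of a monomial is its total degree in the variables $x_i$ with $i\in R$. Monomials of $R$-degree above $\mu$ can be discarded. Write $\ell_j=\ell_j'+\ell_j''$, where $\ell_j'$ contains the variables indexed by $R$ and $\ell_j''$ contains the others.

\medskip\noindent\emph{Splitting the short factors.}
For $i<s$, we have $E_{I_i}(\ell)=F_i\cdot E_{I_i}(\ell'')$, where
\[
F_i=\exp\Bigl(\sum_{l\in I_i,\ l\le d}\frac{(-1)^{l-1}}l\bigl(P_l(\ell)-P_l(\ell'')\bigr)\Bigr).
\]
Hence
\[
E_{I_i}^{(d_i)}(\ell)=\sum_{u_i=0}^{d_i}F_i^{(u_i)}\,E_{I_i}^{(d_i-u_i)}(\ell'').
\]
Every monomial of $P_l(\ell)-P_l(\ell'')$ has positive $R$-degree and has degree $l\le a$. So every monomial of $F_i^{(u_i)}$ has $R$-degree at least $u_i/a$. We need only keep the $O(d^3)$ choices with $\sum_{i<s}u_i\le a\mu$.

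\medskip\noindent\emph{Splitting the long factors.}
By Lemma~\ref{lem:long}, the product of the long factors is an explicit linear combination of at most $Z$ products $\prod_j(\ell_j')^{g_j'}(\ell_j'')^{g_j''}$. We need only keep those with $\sum_jg_j'\le\mu$. Since $b=aK\le K^3$, condition \eqref{eq:K} gives
\begin{equation}\label{eq:Z}
\log Z\le\frac{4d}{aK}\log(3K^3n/d)\le\frac d{72aM}.
\end{equation}

\medskip\noindent\emph{Computing one flow.}
It remains to compute $O(d^3Z)$ coefficients $[x^m]\Phi\Psi$, where
\[
\Phi=E_{I_s}^{(d_s)}(\ell)\prod_{i<s}F_i^{(u_i)}\prod_j(\ell_j')^{g_j'},
\qquad
\Psi=\prod_{i<s}E_{I_i}^{(d_i-u_i)}(\ell'')\prod_j(\ell_j'')^{g_j''}.
\]
By \eqref{eq:mu}, the degree of $\Phi$ is at most $d/3+(a+1)\mu\le7d/18$. By Lemma~\ref{lem:mult}, we can compute $\Phi$, modulo the powers $x_i^{m_i+1}$, with $n^{O(1)}$ Viterbi steps on the vertices of depth at most $7d/18$.

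These vertices are few. The coordinates of a uniformly random vertex are independent, the $i$-th lies in $[0,m_i]$, and the mean depth is $d/2$. Also, $\sum_im_i^2\le Md$. By Hoeffding's inequality, the number of vertices of depth at most $d/2-d/9$ is at most
\[
V\exp\Bigl(-\frac{2(d/9)^2}{Md}\Bigr)\le V\,2^{-d/(36M)}\le V2^{-r}.
\]

The polynomial $\Psi$ contains no variable indexed by $R$. We may therefore extract the coefficient of $\prod_{i\in R}x_i^{m_i}$ from $\Phi$ before multiplying by $\Psi$. By Lemma~\ref{lem:mult}, this multiplication takes $n^{O(1)}$ Viterbi steps on the trellis of the rows outside $R$. That trellis also has at most $V2^{-r}$ vertices.

By \eqref{eq:Z}, the cost for our fixed $d_0,\ldots,d_4$ is
\[
ZV2^{-r}n^{O(1)}\le V\,2^{-d/(72aM)}n^{O(1)}.
\]
Since $a\le K^2$, the proposition follows.
\end{proof}

\begin{remark}
If all multiplicities equal $M$, Proposition~\ref{prop:core} saves a factor of $2^{\Omega(t/(M\log2M)^2)}$ over $(M+1)^tn^{O(1)}$. With $M=1$ and all $h_j=1$, it computes the permanent of a rectangular $t\times n$ matrix with $2^{t-\Omega(t/\log^2(2n/t))}n^{O(1)}$ operations, in place of the $2^tn^{O(1)}$ of \cite{BHKK}.
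\end{remark}

\section{Boson sampling}\label{sec:boson}

Fix $\theta\ge1$. Let $n$ photons enter distinct input modes of an interferometer with $N=\lceil\theta n\rceil$ modes, described by a Haar-random unitary matrix. As in \cite{CC}, we count exact arithmetic operations and draws from explicitly listed distributions.

The exact sampler of \cite{CC} generates the output modes of the photons one at a time. We use two facts from its analysis.
\begin{enumerate}
\item After $k$ photons, the next step needs $k+1$ permanents of order $k$ and $n^{O(1)}$ other operations. The row multiplicities are the occupation numbers of the first $k$ photons.
\item Averaged over the unitary matrix, the vector of these occupation numbers is uniform among the nonnegative integer vectors of length $N$ with sum $k$.
\end{enumerate}
It follows that the trellis bound $V_k$ after $k$ photons has expectation
\begin{equation}\label{eq:EV}
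\mathbb E\,V_k=\binom{2N+k-1}{k}\Big/\binom{N+k-1}{k}=\prod_{i=0}^{k-1}\frac{2N+i}{N+i}.
\end{equation}
Up to polynomial factors, $\mathbb E\,V_n$ and the expected cost in \cite{CC} are both $\rho_\theta^n$, where
\[
\rho_\theta=\frac{(2\theta+1)^{2\theta+1}}{(4\theta)^\theta(\theta+1)^{\theta+1}},\qquad\rho_1=\frac{27}{16}.
\]

\begin{theorem}
There is an absolute constant $\eps>0$ such that, for each fixed $\theta\ge1$, exact boson sampling as above takes $O((\rho_\theta-\eps)^n)$ operations in expectation over the interferometer and the sampler.
\end{theorem}

\begin{proof}
Compute each permanent by Theorem~\ref{thm:alg}. If $V_k\le2^{n/2}$, the cost is at most $2^{n/2}n^{O(1)}$. Otherwise $\alpha\ge1/2$, and the cost is at most $V_k2^{-c_0n/32}n^{O(1)}$. Every factor in \eqref{eq:EV} is at least $3/2$, so $\mathbb E\,V_k\le\mathbb E\,V_n$ and $\rho_\theta\ge3/2>\sqrt2$. The expected cost is thus at most $\bigl(2^{n/2}+2^{-c_0n/32}\rho_\theta^n\bigr)n^{O(1)}$, which has the stated form.
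\end{proof}

\section{Permanents and weight distributions}\label{sec:codes}

We now count bit operations. Algorithms may be randomized, with error probability at most $1/3$. Each subroutine below has a unique correct output, so its error probability can be reduced by repetition.

\begin{definition}
We define three kinds of exponents.
\begin{itemize}
\item $\gp$ is the infimum of all $c$ such that one algorithm computes the permanent of every $n\times n$ matrix with $B$-bit integer entries, of any type, in time $V^c(nB)^{O(1)}$.
\item $\gc$ is the infimum of all $c$ such that one algorithm, given a prime $p$ and a generator matrix of an $[N,k]$ linear code over $\F_p$, computes the Hamming weight distribution in time $p^{ck}(pN)^{O(1)}$.
\item $\beta_t$ is the infimum of all $\beta$ such that permanents of $n\times n$ matrices with at most $t$ distinct rows and $n$-bit integer entries can be computed in time $O(n^\beta)$.
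\end{itemize}
The exponents written as $O(1)$ may depend on $c$, but not on the input.
\end{definition}

The trellis gives $\gp\le1$, and listing the codewords gives $\gc\le1$. We prove two reductions.

\begin{proposition}\label{prop:tocodes}
$\gp\le\gc$.
\end{proposition}

\begin{proposition}\label{prop:toper}
There is an absolute constant $C$ such that $(t-1)\gc\le\beta_t+C$ for all $t\ge2$.
\end{proposition}

\begin{theorem}\label{thm:equal}
The limit $\lim_{t\to\infty}\beta_t/t$ exists and equals both $\gp$ and $\gc$. Moreover, if $\beta_t<t-1-C$ for some $t\ge2$, then $\gp<1$.
\end{theorem}

\begin{proof}
Since $V\le(n+1)^t$, every $c>\gp$ satisfies $\beta_t\le ct+O_c(1)$. Together with the two propositions, this gives
\[
\gc\le\liminf_{t\to\infty}\beta_t/t\le\limsup_{t\to\infty}\beta_t/t\le\gp\le\gc .
\]
The last claim follows from $\gp=\gc\le(\beta_t+C)/(t-1)$.
\end{proof}

In particular, for integer matrices, the saving $c_0\alpha^4$ in Theorem~\ref{thm:alg} can be replaced by a positive constant, in randomized bit complexity, exactly when $\gc<1$.

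\subsection{Reducing permanents to codes}

We will encode the points of the sum \eqref{eq:diff} as messages of a code, in such a way that a Hamming distance determines the summand.

A \emph{wave} on $\{0,\ldots,p-1\}^k$ is a function $\xi\mapsto\exp(2\pi\mathrm i\,\omega\cdot\xi)$ with $\omega\in\mathbb Q^k$. An integer-valued function is \emph{$T$-simple} if it is given explicitly as a linear combination of at most $T$ waves, with coefficients of modulus at most $T$. Its \emph{histogram} lists how often each value is taken. The following lemma is proved in Appendix~\ref{app:hist}.

\begin{lemma}\label{lem:hist}
Let $p$ be prime, let $S$ be a $T$-simple function on $\{0,\ldots,p-1\}^k$, and put $W=T^2(3+\ln p)^k$. In randomized time $(pW)^{O(1)}$, the histogram of $S$ reduces to the weight distributions of two linear codes over $\F_p$, of dimension at most $k+1$ and length $(pW)^{O(1)}$. The implied constants are absolute.
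\end{lemma}

Our simple functions all come from one observation.
\begin{itemize}
\item[($*$)] Suppose that a function of $\xi$ depends only on $s$ of its digits and on the residue modulo $q$ of one integer linear form in $\xi$. By Fourier expansion on $\Z_p^s\times\Z_q$, it is a combination of $qp^s$ waves, with coefficients bounded by its maximum modulus.
\end{itemize}

\begin{proof}[Proof of Proposition~\ref{prop:tocodes}]
Fix $c>\gc$, an algorithm for codes with this exponent, and $0<\eps<1$. We compute $\per(A)$ in time $V^{c+O(\eps)}(nB)^{O(1)}$. The constant in $O(\eps)$ will not depend on $\eps$, while the exponents written as $O(1)$ may.

Since $|\per(A)|\le n!\,2^{nB}$, it suffices to find $\per(A)$ modulo each prime $q$ with $2n<q\le(2nB)^{O(1)}$. Fix such a $q$, and let $v=\log V$.

\medskip\noindent\emph{Encoding the points.}
Choose a prime $p$ with $3+\ln p\le p^\eps$, and put $M=\lceil p^{1/\eps}\rceil$. Call row $i$ heavy if $m_i\ge M$, and light otherwise. There are at most $v$ light rows, so their total multiplicity $d$ is at most $Mv$. Group them into \emph{bundles} of $\lceil\log M\rceil$ rows, of which the last may be smaller.

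We encode a point $0\le z\le m$ by a digit vector $\xi\in\{0,\ldots,p-1\}^k$. Each heavy coordinate is written in base $p$, so it is an integer linear form in $\xi$. The coordinates in a bundle are encoded jointly, by any injective map that uses as few digits as possible. A bundle takes at most $\kappa$ digits, where $\kappa$ depends only on $\eps$.

A heavy coordinate or full bundle has $Y\ge M$ possible values, and its digits have at most $pY\le Y^{1+\eps}$ possible values. Therefore
\begin{equation}\label{eq:pk}
p^k\le pV^{1+\eps}.
\end{equation}
We regard $z$ and $w$ as functions of $\xi$. Unused digit patterns get weight zero, and an unused pattern of a bundle is decoded as the zero vector. Thus $w$ is a product of one factor for each heavy row and one for each bundle.

Choose a constant $0<\eta\le1$ so small that $b=\lceil\eta v\rceil$ satisfies
\begin{equation}\label{eq:eta}
\binom{\lfloor v\rfloor+b}{b}p^{\kappa b}\le V^\eps(2n)^{O(1)}.
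\end{equation}

\medskip\noindent\emph{Lowering the degree in the light variables.}
Write $L_j=h_j+\ell_j$, where $h_j$ contains the heavy variables and $\ell_j$ the light ones. Let $H_\tau$ be the part of $\prod_j(\tau+h_j+\ell_j)$ of degree $d$ in the light variables. By \eqref{eq:coef} and \eqref{eq:diff}, $\per(A)$ is the value at $\tau=0$ of $\sum_\xi wH_\tau(z)$. This is a polynomial in $\tau$ of degree at most $n$, so we can interpolate it from $n+1$ values $\tau\in\F_{q^2}\setminus\F_q$. For such $\tau$, the element $\tau+h_j(z)$ is never zero, and
\[
H_\tau(z)=e_d(y)\prod_j(\tau+h_j(z)),\qquad\text{where } y_j=\frac{\ell_j(z)}{\tau+h_j(z)}.
\]

If $d=0$, then $e_d=1$. Otherwise, apply \eqref{eq:newton} with the two ranges $[1,b]$ and $(b,\infty)$. Since $d/b\le M/\eta$, Lemma~\ref{lem:long} expands the second factor into $n^{O(1)}$ monomials $y^g$, each with at most $M/\eta$ variables. The first factor is a coefficient of
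\[
\operatorname{Exp}(G_u)\triangleq\sum_{i=0}^d\frac{G_u^i}{i!},
\qquad\text{where } G_u=\sum_{l\le\min(b,d)}\frac{(-1)^{l-1}}l\,u^lP_l(y),
\]
viewed as a polynomial in $u$. Its degree is at most $n^2<q^2$, so we can interpolate it over $\F_{q^2}$.

Thus $\per(A)\bmod q$ is an explicit linear combination of $n^{O(1)}$ sums
\begin{equation}\label{eq:sum}
\sum_\xi\ \Bigl(w\prod_j(\tau+h_j)^{1-g_j}\Bigr)\cdot\Bigl(\prod_{j:\,g_j>0}\ell_j^{g_j}\Bigr)\cdot\operatorname{Exp}(G_u),
\end{equation}
in each of which $\tau$, $g$, and $u$ are fixed.

\medskip\noindent\emph{Describing the summand by one integer.}
We attach nonnegative integer functions of $\xi$ to the three parts of the summand.
\begin{enumerate}
\item The first part is a product of at most $2n$ factors in $\F_{q^2}$. Give each nonzero factor its discrete logarithm in $[0,q^2-2]$, and give zero the value $2nq^2$. The sum of these values determines the product. Each factor depends only on one bundle, on the digits of one heavy coordinate (at most $p(n+1)$ patterns), or on $h_j\bmod q$. By ($*$), the sum is $(nq)^{O(1)}$-simple.

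\item For each of the at most $M/\eta$ indices with $g_j>0$, take the integer $\sum_{i\text{ light}}(a_{ij}\bmod q)z_i$. It determines $\ell_j\bmod q$. It is a sum of functions of single bundles, so it is $(nq)^{O(1)}$-simple.

\item Expand $G_u$ into terms, each a constant multiple of $z^\lambda(\tau+h_j)^{-|\lambda|}$, where $z^\lambda$ is a monomial of degree at most $b$ in the light variables. There are at most $n\binom{\lfloor v\rfloor+b}b$ terms. Each depends only on $\kappa b$ digits and on $h_j\bmod q$. Write each term in a basis of $\F_{q^2}$ over $\F_q$, with coordinates in $[0,q-1]$, and add up each coordinate over the integers. The two sums determine $G_u$. By ($*$) and \eqref{eq:eta}, both are $V^\eps(nq)^{O(1)}$-simple.
\end{enumerate}
A $T$-simple function is bounded by $T^2$. We can therefore pack these boundedly many integers, as the digits of a mixed-radix number, into one function $S$. Only two of them have bounds that involve $V$. So $S$ is $T$-simple with $T=V^{O(\eps)}(nq)^{O(1)}$, and $S(\xi)$ determines the summand in \eqref{eq:sum}.

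The histogram of $S$ now gives \eqref{eq:sum}. In Lemma~\ref{lem:hist}, we have $W\le T^2p^{\eps k}=V^{O(\eps)}(nq)^{O(1)}$. By \eqref{eq:pk}, the histogram takes time
\[
p^{c(k+1)}(pW)^{O_c(1)}=V^{c+O(\eps)}(nq)^{O(1)}.
\]
Letting $\eps\to0$ and then $c\to\gc$ completes the proof.
\end{proof}

\subsection{Reducing codes to permanents}

For the converse, we sum a power of the Hamming weight variable over all messages, and express that sum as one coefficient of a product of linear forms.

\begin{proof}[Proof of Proposition~\ref{prop:toper}]
Fix $t\ge2$ and $\beta>\beta_t$, and let $s=t-1$. In this proof, the exponents written as $O(1)$ are absolute, while constant factors may depend on $t$.

Consider an $[N,k]$ code over $\F_p$ with $k\ge1$. Put $b=\lceil k/s\rceil$ and $Q=p^b$. After appending zero rows to the generator matrix, we may identify the message space with $\F_Q^s$. The $j$-th symbol of the codeword of $x$ is then $\operatorname{Tr}(\sum_ic_{ij}x_i)$, for suitable $c_{ij}\in\F_Q$. Let $A_w$ be the number of messages whose codeword has weight $w$. The weight distribution consists of the numbers $A_w/p^{sb-k}$.

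\medskip\noindent\emph{Lifting to the integers.}
Choose a monic $\phi\in\Z[\zeta]$ of degree $b$ that is irreducible modulo $p$. Let $\Gamma\subset\Z[\zeta]$ consist of the $Q$ polynomials of degree less than $b$ with coefficients in $[0,p-1]$. These represent the elements of $\F_Q$, and we lift each $c_{ij}$ to $\Gamma$. Put $X=p^{sb+1}$ and $\nu=(sb+1)(N+1)$, and define
\[
T(y)=\sum_{i=0}^{b-1}y^{p^i},\qquad
f(y)=X+(1-X)\bigl(1-T(y)^{(p-1)\nu}\bigr)^\nu .
\]

Let $y$ lie in the ring $\mathcal R=\Z[\zeta]/(p^\nu,\phi)$. Modulo $p$, the element $T(y)$ is the trace of $y$. If the trace is zero, then $T(y)\in p\mathcal R$, and hence $f(y)=1$. If it is nonzero, then $1-T(y)^{(p-1)\nu}\in p\mathcal R$, and hence $f(y)=X$. Now set
\[
F(x)=\prod_{j=1}^Nf\Bigl(\sum_{i=1}^sc_{ij}x_i\Bigr),\qquad
\Sigma(\zeta)=\sum_{x\in\Gamma^s}F(x)\in\Z[\zeta].
\]
The image of $\Sigma$ in $\mathcal R$ is $\sum_wA_wX^w$. Since $A_w<X$ and $X^{N+1}=p^\nu$, this image determines every $A_w$.

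Let $D=N\deg f=N(p-1)p^{b-1}\nu^2$. The degree of $\Sigma$ and the bit lengths of its coefficients are $D^{O(1)}$. So $\Sigma$ can be read off from its value at one power of two with $D^{O(1)}$ bits. We substitute this integer for $\zeta$. From now on, the elements of $\Gamma$ are integers with $D^{O(1)}$ bits.

\medskip\noindent\emph{Writing the sum as a permanent.}
Define
\[
U(y)=\sum_{h=0}^D\Bigl(\sum_{g\in\Gamma}g^h\Bigr)y^{D-h},
\]
with $0^0=1$. This polynomial has degree $D$. Since $\deg F\le D$, checking each monomial of $F$ gives
\begin{equation}\label{eq:Sigma}
\Sigma=[x_1^D\cdots x_s^D]\ F(x)\,U(x_1)\cdots U(x_s).
\end{equation}
Factor $f$ and $U$ over $\mathbb C$. The product in \eqref{eq:Sigma} becomes a known integer times a product of $n=tD$ affine forms. Homogenize these forms with one more variable. By \eqref{eq:coef}, $\Sigma$ is a known rational multiple of the permanent of a complex matrix of type $(D,\ldots,D)$.

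\medskip\noindent\emph{Making the entries small integers.}
All the roots and coefficients involved have modulus at most $2^{D^{O(1)}}$. Rounding the roots to $D^{O(1)}$ binary places therefore changes \eqref{eq:Sigma} by less than $1/2$. The roots of an integer polynomial can be found to this accuracy, with their multiplicities, in polynomial time \cite{Pan}. After clearing denominators, the entries are Gaussian integers.

Replace $\sqrt{-1}$ by an indeterminate. The permanent becomes an integer polynomial in it, which can again be read off from its value at a large power of two. We now have an integer matrix with $D^{O(1)}$-bit entries. Its permanent is determined by its residues modulo $D^{O(1)}$ primes of $O(\log D)$ bits each. Reducing the entries modulo these primes gives $D^{O(1)}$ matrices of order $tD$, each with at most $t$ distinct rows and $O(\log D)$-bit entries.

The total time is $O(D^{\beta+C})$ for an absolute constant $C$. Since $D\le N\nu^2p^{k/s+1}$ and $\nu=O(N^2)$, this is $p^{k(\beta+C)/s}$ times a polynomial in $pN$. Hence $\gc\le(\beta+C)/s$, and we let $\beta\to\beta_t$.
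\end{proof}

\appendix

\section{Histograms from weight distributions}\label{app:hist}

\begin{proof}[Proof of Lemma~\ref{lem:hist}]
Write $\chi(y)=\exp(2\pi\mathrm iy/p)$, and let $\|\cdot\|$ denote the distance to the nearest integer.

First consider a wave in one digit. Summing a geometric series shows that, for $0\le y<p$,
\[
\exp(2\pi\mathrm i\omega y)=\sum_{u\in\F_p}c_u\chi(uy),\qquad
|c_u|\le\min\Bigl(1,\frac1{2p\|\omega-u/p\|}\Bigr).
\]
The nearest point $u/p$ on each side of $\omega$ contributes at most $1$. On each side, the remaining points are at distances at least $1/p,2/p,\ldots$. Hence $\sum_u|c_u|\le3+\ln p$.

Choose one of the $T$ terms of $S$ uniformly at random. For each digit, independently choose a frequency $u$ with probability proportional to the corresponding $|c_u|$. Dividing the resulting term by its probability gives a random $\mathbf u\in\F_p^k$ and a random $\rho\in\mathbb C$ such that
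\[
|\rho|\le W\qquad\text{and}\qquad
\mathbb E\,\operatorname{Re}\bigl(\rho\,\chi(\mathbf u\cdot\xi)\bigr)=S(\xi)\quad\text{for all }\xi.
\]
Take $J=\lceil128W^2\ln(20p^k)\rceil$ independent samples $(\mathbf u_j,\rho_j)$. By Hoeffding's inequality and a union bound, with probability at least $9/10$ the sample mean is within $1/8$ of $S(\xi)$ for every $\xi$.

Let $\psi_j(y)$ be the integer nearest to $4\operatorname{Re}(\rho_j\chi(y))$, increased by $\lceil4W\rceil$. It is nonnegative. For every $j\in[J]$ and $y\in\F_p$, list the equation $\mathbf u_j\cdot\xi=y$ exactly $\psi_j(y)$ times. The list has length $N=(pW)^{O(1)}$, and $\xi$ satisfies exactly $\Psi(\xi)=\sum_j\psi_j(\mathbf u_j\cdot\xi)$ of its equations. Then
\[
\Bigl|\frac{\Psi(\xi)-J\lceil4W\rceil}{4J}-S(\xi)\Bigr|\le\frac14 .
\]
Computing the probabilities and values to $O(\log(pW))$ binary places adds at most $1/8$ to this error. So $S(\xi)$ is obtained from $\Psi(\xi)$ by rounding.

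It remains to find the histogram of $\Psi$. Map $(\xi,\xi_0)\in\F_p^{k+1}$ to the word of length $N$ that has the symbol $\mathbf u_j\cdot\xi-y\xi_0$ for each listed equation. The image is a linear code, and so is the image of the subspace $\xi_0=0$. Multiply their weight distributions by the sizes of the respective kernels, subtract the second from the first, and divide by $p-1$. The result counts the vectors $(\xi,1)$ by the weight of their image, which is $N-\Psi(\xi)$.
\end{proof}

\end{document}
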